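# Recurrence vs. Drift: Sharp Rates for Data Augmentation and Equivariant Networks on Dynamics Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative dynamical system with a symmetry keeps returning to its past shapes, but it may have drifted along the symmetry group in the meantime. We ask how far data augmentation must reach to catch these returns, and what that reach costs. With $N$ non-stationary, non-mixing trajectories of length $T$, equivariant least squares has excess forecasting risk of order $1/T+N^{-1/2}$. No discrepancy term appears, and no estimator does better. The best data augmentation has worst-case risk of order $\min_{r\le T}\{1/r+\sqrt{V(r)/N}\}$, where $V$ is the volume growth of the group. The rate in $N$ thus falls to $N^{-1/(D+2)}$ for Euclidean motions in dimension $D$, and to $1/\log N$ for translations with dilations. We also find the optimal rate for approximately equivariant networks.

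## 1. Introduction

A symmetry of a dynamical system can be built into a forecaster or taught to it through transformed samples. Wang, Walters and Yu (2022) compared the two approaches on independent trajectories of a deterministic, non-stationary system. As they point out, they compare only upper bounds. Each bound also contains the discrepancy of Kuznetsov and Mohri (2020), which measures the shift between past and future and need not decrease with more data.

Sharper comparisons are known for i.i.d. data. Augmentation reduces variance (Chen et al., 2020), and even partial augmentation can attain the rate of invariant estimation (Tahmasebi et al., 2026). Shao et al. (2022) show that it can be suboptimal in PAC learning, with a gap in the combinatorial dimension but not in the exponent of the rate. For dependent data, Tu et al. (2024) obtain sharp rates for linear regression from many trajectories under a small-ball condition. Maurer (2023) points to recurrence as a source of generalization for stationary processes. These works do not determine the rate of either approach at a future time of a non-stationary system.

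Our starting point is that many physical systems preserve a probability measure once the symmetry is factored out. Whatever happens at the test time has then, with high probability, happened before, although somewhere else. An equivariant network ignores the displacement, whereas data augmentation has to guess it. *How large must the augmenting transformations be, and how much data does it cost to spread the training weight over all of them?*

We show that accuracy $\epsilon$ calls for transformations of size about $1/\epsilon$, however long the trajectories are. The cost is the volume of the ball of that radius in the group. Our contributions are as follows.

- We bound the future risk by the training risk without mixing, ergodicity or a discrepancy term.
- We determine the minimax forecasting risk under exact symmetry, and under approximate symmetry for non-compact groups. Equivariant and approximately equivariant least squares attain it.
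- We determine the worst-case risk of the best data augmentation for every compactly generated group, up to constants that do not depend on the group. The lower bound allows infinitely many augmentations, chosen after seeing the data.

## 2. Background

### 2.1. Learning from Trajectories

The learner observes $N$ independent copies $Z^{(i)}_1,\dots,Z^{(i)}_T$ of a time series $Z_t=(X_t,Y_t)$. The input $X_t\in\mathcal X$ is typically a window of frames. The target $Y_t$ is the next frame or a quantity computed from it, and lies in a separable Hilbert space $\mathcal Y$. All maps and group actions are measurable.

We use the loss $L(\theta,Z)=\|f_\theta(X)-Y\|^2$ and assume $\|f_\theta\|\le\frac12$ and $\|Y_t\|\le\frac12$. The class has $\log|\Theta|\le d$ for an integer $d\ge2$. It contains a forecaster $f^*=f_{\theta^*}$ with
$$\mathbb E[Y_t\mid X_t]=f^*(X_t),\qquad 1\le t\le T+1. \tag{1}$$
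The residuals may be arbitrarily dependent along a trajectory, as they are when they come from unobserved system parameters. The excess risk on a new trajectory is
$$\mathcal E(\theta)=\mathbb EL(\theta,Z_{T+1})-\mathbb EL(\theta^*,Z_{T+1})=\mathbb E\,\ell_\theta(X_{T+1}),\qquad \ell_\theta=\|f_\theta-f^*\|^2\le1 .$$

### 2.2. Symmetry, Growth and Drift

Let $G$ be a locally compact second countable group generated by a compact neighborhood $B=B^{-1}$ of the identity $e$. This covers finitely generated groups and connected Lie groups. The group acts on $\mathcal X$, and acts on $\mathcal Y$ by linear isometries.

**Definition 2.1 (Volume Growth).** Let $B^r$ be the set of products of $r$ elements of $B$, and let $|g|$ be the least $r\ge0$ with $g\in B^r$. Let $h$ be the right Haar measure with $h(B)=1$. The volume growth is $V(r)=h(B^r)$. We write $\lambda_r$ for the probability measure $h|_{B^r}/V(r)$.

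**Definition 2.2 (Local Equivariance Error).** For $f:\mathcal X\to\mathcal Y$, let
$$\|f\|_B=\sup_{x\in\mathcal X,\;g\in B}\|f(gx)-gf(x)\|.$$

This is the equivariance error of Wang et al. (2022), restricted to small transformations. It vanishes exactly when $f$ is equivariant.

We describe a state by a *pose* $a\in G$ and a *shape* $\omega\in\Omega$, with $g(a,\omega)=(ga,\omega)$. Every equivariant map of $G\times\Omega$ has the skew product form below, familiar from equivariant dynamics (Fiedler et al., 1996).

**Definition 2.3 (Conservative Equivariant System).** Fix $\kappa\ge2$. The state evolves by
$$F(a,\omega)=(a\,c(\omega),\,S\omega),$$
where $S$ preserves a probability measure $m$ on $\Omega$ and the drift $c$ takes values in $B$. The initial state $(a_0,\omega_0)$ has density at most $\kappa$ with respect to $\lambda_1\otimes m$. The data are $X_t=\mathsf x(F^t(a_0,\omega_0))$ and $Y_t=\mathsf y(F^t(a_0,\omega_0))$, where $\mathsf x$ is equivariant.

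Examples of such dynamics are a periodic Lorentz gas and a tracer in a steady, periodic, incompressible flow. With trivial $G$, the definition covers every volume-preserving map of a space of finite volume. Random system parameters are coordinates of $\omega$ that $S$ leaves fixed. We do not assume that $S$ is ergodic or invertible, or that the state can be recovered from the data.

We write $\mathcal P_\eta$ for the set of problems that satisfy Section 2.1 and Definition 2.3 and have $\|f^*\|_B\le\eta$. Exact symmetry is the case $\mathcal P_0$.

## 3. Sharp Rates for Augmentation and Equivariance

We first bound the future risk of a fixed forecaster. We then apply the bound to three estimators and show that the resulting rates cannot be improved.

### 3.1. Three Empirical Risk Minimizers

We study the estimators of Wang et al. (2022), with more freedom given to augmentation.

- **Data augmentation.** An *augmentation rule* assigns to each trajectory a probability measure $\Lambda_i$ on $\{1,\dots,T\}\times G$. It may use all the training data and $G,B,N,T,\kappa,d$, but it is not given $\Theta$ or the underlying system. Then
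$$\hat\theta_G\in\arg\min_{\theta\in\Theta}\ \frac1N\sum_{i=1}^N\int L(\theta,gZ^{(i)}_t)\,d\Lambda_i(t,g).$$
The orbit-averaged loss with nonnegative time weights is a special case. The *rule of radius $r\le T$* takes $t$ uniform on the last $r$ times and, independently, $g\sim\lambda_{r+2}$.
- **Equivariant networks.** $\hat\theta_E$ minimizes the average loss on all the original samples over $\Theta_E=\{\theta:\|f_\theta\|_B=0\}$.
- **Approximately equivariant networks.** For $0<\eta\le\frac1{12}$, $\hat\theta_{AE}$ minimizes the average loss on the last $\min\{T,\lfloor1/(12\eta)\rfloor\}$ times over $\Theta_{AE}=\{\theta:\|f_\theta\|_B\le\eta\}$.

### 3.2. A Generalization Bound without Discrepancy

For real weights $q_t$, the discrepancy is $\sup_\theta|\sum_tq_t\mathbb EL(\theta,Z_t)-\mathbb EL(\theta,Z_{T+1})|$. It can stay large in our setting. Let $S$ shift a sequence of fair bits, and condition bit $T+1$ to be one, so that $\kappa=2$. Let $X_t$ be bit $t$ and let $Y_t=0$. The forecasters $x/2$ and $(1-x)/2$ have equal training risks, but their test risks are $\frac14$ and $0$. The discrepancy is therefore at least $\frac18$ for every $T$ and all weights.

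The future risk thus cannot be estimated from the past risks. It is nevertheless small whenever they are small.

**Theorem 3.1 (Recurrence Bound).** *Consider a system as in Definition 2.3, a function $\ell:\mathcal X\to[0,1]$ and an integer $1\le r\le T$.*

*(a) With $\bar R=\frac1r\sum_{s=1}^r\int\mathbb E\,\ell(gX_{T+1-s})\,d\lambda_{r+2}(g)$, we have*
$$\mathbb E\,\ell(X_{T+1})\le\frac\kappa r+\sqrt{2\kappa V(r+2)\bar R}.$$

*(b) Suppose $|\ell(gx)-\ell(x)|\le\frac1{3r}$ for all $x$ and all $g\in B$. With $R=\frac1r\sum_{s=1}^r\mathbb E\,\ell(X_{T+1-s})$, we have*
$$\mathbb E\,\ell(X_{T+1})\le\frac\kappa r+\sqrt{2\kappa R}.$$

The proof, in Appendix A.1, adapts the second moment argument behind the recurrence theorem of Khintchine (1935). The term $\kappa/r$ accounts for events that have not occurred recently, as in Kac (1947) and Norris et al. (2017). The theorem uses neither (1) nor the finiteness of $\Theta$.

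### 3.3. Effect of the Group

The following corollaries are proved in Appendix A.2. For $\tau>0$, define
$$\Phi(\tau)=\min\Big\{1,\ \min_{1\le r\le T}\Big(\frac\kappa r+\sqrt{\kappa V(r)\,\tau}\Big)\Big\}.$$

**Corollary 3.2 (Data Augmentation).** *On $\mathcal P_0$, the rule of radius $r$ satisfies*
$$\mathbb E\,\mathcal E(\hat\theta_G)\le\frac\kappa r+\sqrt{\frac{32\kappa V(r+2)d}{N}}.$$
*A suitable radius gives $\mathbb E\,\mathcal E(\hat\theta_G)\le6\,\Phi(d/N)$.*

A larger radius catches later returns, but leaves less weight on the transformations that matter.

**Corollary 3.3 (Equivariant Networks).** *On $\mathcal P_0$,*
$$\mathbb E\,\mathcal E(\hat\theta_E)\le\frac\kappa T+\sqrt{\frac{32\kappa d}N}.$$

**Corollary 3.4 (Approximate Equivariance).** *On $\mathcal P_\eta$ with $0<\eta\le\frac1{12}$,*
$$\mathbb E\,\mathcal E(\hat\theta_{AE})\le\frac\kappa T+24\kappa\eta+\sqrt{\frac{32\kappa d}N}.$$

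Approximate equivariance shortens the useful history to about $1/\eta$ steps, and it pays no volume factor. Strict equivariance can fail on $\mathcal P_\eta$ however small $\eta$ is. Let a particle on $\mathbb Z$ start in $\{-1,0,1\}$ and move with a constant velocity $\pm1$ chosen by a fair coin. The input is its position $a$, and the scalar target is $\eta a$ clipped to $[-\frac12,\frac12]$. Invariant forecasters are constant, so their excess risk is at least $\frac14$ once $T\ge1/(2\eta)$.

### 3.4. Matching Lower Bounds

Our main result, proved in Appendices A.3 and A.4, shows that these rates are exact.

**Theorem 3.5.** *There is an absolute constant $c_0>0$ such that the following hold for all $G,B,N,T,\kappa,d$.*

*(a) Every augmentation rule, with any tie-breaking, satisfies*
$$\sup_{\mathcal P_0}\mathbb E\,\mathcal E(\hat\theta_G)\ge c_0\,\Phi(d/N).$$

*(b) Let $\eta=0$, or let $G$ be non-compact and $0<\eta\le\frac1{12}$. Every estimator $\hat f$, which may know $\Theta$ and may output any function, satisfies*
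$$\sup_{\mathcal P_\eta}\mathbb E\,\mathcal E(\hat f)\ge c_0\min\Big\{1,\ \frac\kappa T+\kappa\eta+\sqrt{\frac{\kappa d}N}\Big\}.$$

For fixed $\kappa$ and $d$, the worst-case risks on $\mathcal P_0$ are of order $1/T$ plus the entries below.

| Group | $V(r)$ | Best augmentation | Equivariant network |
|---|---|---|---|
| Finite or compact | bounded | $N^{-1/2}$ | $N^{-1/2}$ |
| $\mathbb Z^D$, $\mathbb R^D$, $SE(D)$ | $\asymp r^D$ | $N^{-1/(D+2)}$ | $N^{-1/2}$ |
| Translations with dilations | exponential | $1/\log N$ | $N^{-1/2}$ |

For a finite group and long trajectories, high accuracy requires on the order of $|G|/|B|$ times more trajectories with augmentation. In general, augmentation has a polynomial rate in $N$ exactly when $V$ grows polynomially. By the theorem of Gromov (1981), a finitely generated group has polynomial growth exactly when it has a nilpotent subgroup of finite index.

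The gap is caused by non-stationarity. If the law of $Z_t$ did not depend on $t$, least squares would have risk $O(d/N)$ over both $\Theta$ and $\Theta_E$.

### 3.5. Effect of the Noise

The hard problems in Theorem 3.5 have residuals that persist along a trajectory. The separation survives without this feature. We say the noise is *fresh* if $\mathbb E[Y_t\mid Z_1,\dots,Z_{t-1},X_t]=f^*(X_t)$ for all $t$.

**Theorem 3.6.** *On the problems in $\mathcal P_0$ with fresh noise, $\hat\theta_E$ and the rule of radius $r$ satisfy*
$$\mathbb E\,\mathcal E(\hat\theta_E)\le\frac{2\kappa}T+\frac{34d}N,\qquad \mathbb E\,\mathcal E(\hat\theta_G)\le\frac{2\kappa}r+\frac{34V(r+2)d}N .$$
*Every rule that uses one fixed measure $\Lambda_i=\Lambda$ has worst-case risk at least $c_0\,\Phi\big(\min\{d,N\}/(NT)\big)$ on these problems.*

The proof is in Appendix A.5. Suppose that $V(r)\asymp r^D$ and that we may divide a budget of $n=NT$ samples freely. Equivariant networks reach $O(n^{-1/2})$ with $N\asymp T$. The best rate for fixed augmentation is of order $n^{-1/(D+2)}$, attained at $T=r\asymp n^{1/(D+2)}$.

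## 4. Conclusion

For conservative dynamics, recurrence can replace the discrepancy in forecasting bounds. Equivariant networks use every return of the shape and are minimax optimal. Data augmentation must also cover the drift between returns, so its rate is set by the growth of the group.

The results are worst-case over systems and model classes, and the lower bounds use scalar targets. The bound against augmentation requires noise, and it does not cover rules that inspect the model class or reweight whole trajectories. For fresh noise we have found the rate in the total budget, while the dependence on $N$ and $T$ separately remains open. Dissipative transients are outside our assumptions.

## A. Appendix

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $w,p:\Omega\to[0,1]$. Put $b=\int wp\,dm$ and $I_s=\int w\,(w\circ S^s)\,(p-s/r)_+\,dm$. Then*
$$b\le\frac1r+\Big(\frac2r\sum_{s=1}^rI_s\Big)^{1/2}.$$

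*Proof.* On $\Omega\times[0,1]$, with the product of $m$ and Lebesgue measure, define
$$K_i(\omega,u)=w(S^{r-1-i}\omega)\,\mathbf 1\{r\,p(S^{r-1-i}\omega)>i+u\},\qquad 0\le i<r.$$
Invariance of $m$ gives $\sum_i\int K_i=rb$, and hence $\sum_i\int K_i^2\le rb$. For $1\le s\le i$, dropping the indicator in $K_{i-s}$ gives
$$\int K_iK_{i-s}\le\iint w\,(w\circ S^s)\,\mathbf 1\{rp>i+u\}\,du\,dm .$$
The right side sums to $rI_s$ over $s\le i<r$. By Cauchy–Schwarz,
$$r^2b^2\le\int\Big(\sum_iK_i\Big)^2\le rb+2r\sum_{s=1}^rI_s .$$
Solving this quadratic inequality proves the lemma. ∎

Let $\rho\le\kappa$ be the initial density, and put $\psi=\ell\circ\mathsf x\circ F^{T+1}$. Define
$$w(\omega)=\frac1\kappa\int_B\rho(a,\omega)\,dh(a),\qquad \phi(\omega)=\frac1\kappa\int_B\rho(a,\omega)\psi(a,\omega)\,dh(a).$$
Let $p=\phi/w$, with $0/0=0$. Then $w$ and $p$ take values in $[0,1]$, and $\mathbb E\,\ell(X_{T+1})=\kappa b$.

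Write $c_s(\omega)=c(\omega)c(S\omega)\cdots c(S^{s-1}\omega)\in B^s$, so that $F^s(a,\omega)=(a\,c_s(\omega),S^s\omega)$. For $a\in B$ and $1\le s\le r$, equivariance of $F$ gives
$$gF^{T+1-s}(a,S^s\omega)=F^{T+1}(gz,\omega),\qquad z=a\,c_s(\omega)^{-1}\in B^{s+1}. \tag{2}$$
Since $S$ preserves $m$, we may substitute $S^s\omega$ for the initial shape to get
$$\mathbb E\,\ell(gX_{T+1-s})=\int_\Omega\int_B\rho(a,S^s\omega)\,\psi(gz,\omega)\,dh(a)\,dm(\omega). \tag{3}$$

*Part (a).* We have $B\subset B^{r+2}z$. Right invariance of $h$ gives
$$\int\psi(gz,\omega)\,d\lambda_{r+2}(g)\ge\frac1{V(r+2)}\int_B\psi(a',\omega)\,dh(a')\ge\frac{\phi(\omega)}{V(r+2)}. \tag{4}$$
By (3), the $s$-th term of the sum defining $\bar R$ is at least
$$\frac{\kappa}{V(r+2)}\int(w\circ S^s)\,\phi\,dm\ge\frac{\kappa I_s}{V(r+2)}.$$
Lemma A.1 now gives (a).

*Part (b).* For every $a'\in B$ we have $za'^{-1}\in B^{s+2}$. Hence
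$$\psi(z,\omega)\ge\psi(a',\omega)-\frac{s+2}{3r}\ge\psi(a',\omega)-\frac sr .$$
The number $p(\omega)$ is either zero or an average of the values $\psi(a',\omega)$ over $a'\in B$. So $\psi(z,\omega)\ge(p(\omega)-s/r)_+$. Taking $g=e$ in (3) gives $\mathbb E\,\ell(X_{T+1-s})\ge\kappa I_s$, and Lemma A.1 gives (b). ∎

### A.2. Proofs of Corollaries 3.2–3.4

We use the standard exponential moment bound for finite classes.

**Lemma A.2.** *Let $\hat\theta$ minimize $\sum_{i=1}^N\Delta^{(i)}_\theta$ over at most $e^d$ parameters, including $\theta^*$. Suppose that the $\Delta^{(i)}$ are i.i.d., that $\Delta_{\theta^*}=0$, and that $\mathbb Ee^{-\Delta_\theta}\le e^{-J(\theta)}$ for all $\theta$. Then $\mathbb EJ(\hat\theta)\le d/N$.*

*Proof.* Since $\sum_i\Delta^{(i)}_{\hat\theta}\le0$,
$$\mathbb Ee^{NJ(\hat\theta)}\le\sum_\theta\mathbb E\exp\Big(NJ(\theta)-\sum_i\Delta^{(i)}_\theta\Big)\le e^d.$$
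Apply Jensen's inequality. ∎

Put $\delta_\theta(t,g)=L(\theta,gZ_t)-L(\theta^*,gZ_t)$. If $f^*$ is equivariant or $g=e$, then $\mathbb E[gY_t\mid X_t]=f^*(gX_t)$. Therefore
$$\mathbb E[\delta_\theta(t,g)\mid X_t]=\ell_\theta(gX_t),\qquad|\delta_\theta(t,g)|\le1,\qquad\delta_\theta(t,g)^2\le4\ell_\theta(gX_t). \tag{5}$$
Each of the three estimators uses a fixed measure $\Lambda$, which is supported on $g=e$ for $\hat\theta_E$ and $\hat\theta_{AE}$. Let $R_\Lambda(\theta)=\int\mathbb E\,\ell_\theta(gX_t)\,d\Lambda$ and $\Delta_\theta=\frac18\int\delta_\theta\,d\Lambda$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, Jensen's inequality and (5),
$$\mathbb Ee^{-\Delta_\theta}\le1-\frac{R_\Lambda(\theta)}8+\frac{4R_\Lambda(\theta)}{64}\le e^{-R_\Lambda(\theta)/16}. \tag{6}$$
Lemma A.2 gives $\mathbb ER_\Lambda(\hat\theta)\le16d/N$. In each case we apply Theorem 3.1 to $\ell_{\hat\theta}$ and use concavity of the square root.

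For $\hat\theta_G$, part (a) gives the first claim. The second claim is trivial if $\Phi(d/N)=1$. Otherwise the minimizing radius $r^*$ in $\Phi$ is at least $3$, and we take $r=r^*-2\ge r^*/3$.

For $\hat\theta_E$, the function $\ell_\theta$ is invariant, so part (b) applies with $r=T$.

For $\hat\theta_{AE}$, applying $g\in B$ to the input changes $\|f_\theta-f^*\|$ by at most $2\eta$, and hence changes $\ell_\theta$ by at most $4\eta$. Part (b) applies with $r=\min\{T,\lfloor1/(12\eta)\rfloor\}$, and $1/r\le1/T+24\eta$. ∎

### A.3. Proof of Theorem 3.5(b)

In all our constructions, $\mathcal Y=\mathbb R$ with the trivial action, and $a_0\sim\lambda_1$ is independent of $\omega_0$. Unless stated otherwise, $c=e$ and $G$ acts trivially on the inputs.

In this subsection $\Omega$ contains a *rest point*, which is fixed by $S$, has $m$-mass $\frac12$, and gives input $0$ and target $0$. It receives all the initial probability not otherwise assigned, so the density there is at most $2$. Since $\mathcal P_0\subset\mathcal P_\eta$, it suffices to prove a separate bound for each of the three terms.

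**The term $\kappa/T$.** Spread the other half of $m$ uniformly over the cycle $\mathbb Z/(T+1)$, with $S\omega=\omega+1$. Start at its origin with probability $\epsilon=\min\{1,\kappa/(2T+2)\}$. The input is $1$ at the origin and $0$ elsewhere. Let the class be $\{x/2,-x/2\}$, and let $Y_t=f^*(X_t)$.

All training samples equal $(0,0)$, while $X_{T+1}=1$ with probability $\epsilon$. So one of the two choices of $f^*$ forces risk at least $\epsilon/4$. This problem has no noise.

**The term $\kappa\eta$.** Let $l=\lceil1/(2\eta)\rceil+2\le3/(4\eta)$, and use the cycle $\mathbb Z/(2lT)$ instead. As $G$ is non-compact, it has an element of word length $2lT$. Let $c(0),\dots,c(2lT-1)$ be the letters of a shortest word for it.

Mark the shapes $0,l,\dots,(T-1)l$, which have total $m$-mass $1/(4l)$. Start at a uniformly chosen mark with probability $\epsilon=\min\{1,\kappa/(4l)\}\ge\min\{1,\kappa\eta/3\}$. On the cycle, the input is the full state and $F$ is invertible. Define $f(0)=0$ and
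$$f\big(F^{T+1}(a,\omega)\big)=\mathbf 1\{\omega\text{ is marked}\}\,\big(\tfrac12-\eta(|a|-1)_+\big)_+ .$$
Then $\|f\|_B\le\eta$, and $f(X_{T+1})=\frac12$ whenever the trajectory starts on the cycle.

For $1\le s\le T$, the value $f(X_{T+1-s})$ can be nonzero only if $\omega_0-s$ is marked. The last $T$ points of the cycle are unmarked, so this requires $l\le s\le\omega_0$. In that case $c_s(\omega_0-s)$ is a subword of a shortest word and has length $s$. The pose $a_0c_s(\omega_0-s)^{-1}$ of $F^{-s}(a_0,\omega_0)$ then has length at least $l-1$, so the value is again zero.

Thus $f$ vanishes on all training inputs. With the class $\{f,-f\}$ and $Y_t=f^*(X_t)$, one choice of $f^*$ forces risk at least $\epsilon/4$.

**The term $\sqrt{\kappa d/N}$.** We use Assouad's hypercube argument. Put
$$\epsilon=\tfrac14\min\{1,\sqrt{\kappa d/N}\},\qquad\alpha=\frac{3\epsilon}\kappa\le\frac38,\qquad\pi=\frac{2\alpha\epsilon}d\le\frac1{2N}.$$
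For each $j\in\{1,\dots,d\}$, add the following to $\Omega$.

- Two fixed points $(j,\pm1)$, each of $m$-mass $1/(8d)$, with input $j$ and target $\pm\frac12$.
- A shift space of $m$-mass $1/(4d)$, whose symbols $\xi_0,\xi_1,\dots$ are i.i.d. and equal $-1,0,1$ with probabilities $\alpha,1-2\alpha,\alpha$. At time $t$ the input is $j|\xi_t|$ and the target is $\xi_t/2$.

Fix $\sigma\in\{\pm1\}^d$. Start at $(j,\sigma_j)$ with probability $\pi$, and in the $j$-th shift with probability $\epsilon/d$. In the latter case, replace $\xi_{T+1}$ by an independent sign with mean $\sigma_j(\frac12-\alpha)$. These probabilities sum to less than one. The density is $8d\pi\le3/\kappa\le\kappa$ at the chosen fixed points, and at most $4\epsilon\cdot\frac3{4\alpha}=\kappa$ on the shifts.

For $t\le T$, the event $X_t=j$ arises from the fixed point and from the shift with probability $\pi$ each. So $\mathbb E[Y_t\mid X_t=j]=\sigma_j/4$. At time $T+1$ the conditional mean is
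$$\frac{\sigma_j}2\cdot\frac{(\frac12-\alpha)+2\alpha}{1+2\alpha}=\frac{\sigma_j}4 .$$
Hence (1) holds for the class of $2^d$ invariant functions given by $f_\sigma(0)=0$ and $f_\sigma(j)=\sigma_j/4$.

Draw $\sigma$ uniformly. With probability at least $1-N\pi\ge\frac12$, no training trajectory starts at $(j,\sigma_j)$. Conditionally on this event, $\sigma_j$ is uniform and independent of the data. Therefore $\mathbb E(\hat f(j)-\sigma_j/4)^2\ge\frac1{32}$. Since $\mathbb P(X_{T+1}=j)\ge\epsilon/d$, the average risk is at least $\epsilon/32$. ∎

### A.4. Proof of Theorem 3.5(a)

We construct forecasters that gain a little by fitting noise and are wrong on a set that augmentation rarely finds. Ma et al. (2023) exhibit a related failure of least squares under i.i.d. covariate shift.

Let $k=\min\{d,N\}$ and $\tau=kv/N$. Here $v=1$; we keep it as a parameter for use in Appendix A.5. Note that $\Phi(k/N)=\Phi(d/N)$, since both equal one when $N<d$. Let $r_0$ be the least positive integer with $r_0^2V(r_0)\tau\ge\kappa$, and put
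$$r=72r_0,\qquad\epsilon=\min\Big\{\frac12,\frac\kappa{6r}\Big\}.$$

**Step 1: a random problem.** Half of $m$ is uniform on a *noisy part* $\{1,\dots,k\}\times\{\pm1\}$, where $S$ is the identity. The shape $(j,\xi)$ gives input $j$ and target $\xi/2$.

The other half of $m$ is uniform on $M$ disjoint cycles, with $M$ large. There the input is the full state and the target is $0$. Each cycle consists of $2T+1$ blocks, each with positions $0,\dots,3r-1$. For every block, independently draw an element $\gamma\sim\lambda_r$ and a *mark* uniform on the positions $r,\dots,2r-1$.

Define a $G$-valued path $\Gamma$ on each block. It starts at $e$, equals $\gamma^{-1}$ at positions $r,\dots,2r$, and returns to $e$ at the start of the next block. We choose it so that
$$c(\omega):=\Gamma(\omega)^{-1}\Gamma(S\omega)\in B.$$
The choice can be made measurable in $\gamma$, since the product map $B\times\dots\times B\to B^r$ is a continuous surjection of compact metric spaces and so has a Borel right inverse.

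With probability $\epsilon$, start at the mark of a uniformly chosen block. Otherwise start uniformly in the noisy part. The densities are $6r\epsilon\le\kappa$ and $2(1-\epsilon)\le\kappa$. Let
$$H=F^{T+1}(B\times\{\text{marks}\}),$$
so that $\mathbb P(X_{T+1}\in H)=\epsilon$.

The class consists of $f^*=0$ and functions $f_\sigma$ for $\sigma\in\{\pm1\}^k$. On the cycles, $f_\sigma=\frac12\mathbf 1_H$. On the noisy part, $f_\sigma(j)=\beta\sigma_j$, where $\beta=\frac1{12}\sqrt{(1-\epsilon)\tau}$. As $2^k+1\le e^d$, every realization is a problem in $\mathcal P_0$. Every $f_\sigma$ has excess risk at least $\epsilon/4$.

**Step 2: augmentation puts little weight on $H$.** Define
$$W=\frac1N\sum_i\Lambda_i\{(t,g):gX_t^{(i)}\in H\}.$$
Consider a trajectory on a cycle, and let $s=T+1-t$. Then $gX_t\in H$ exactly when $gF^{-s}(a_0,\omega_0)\in B\times\{\text{marks}\}$. The pose of $F^{-s}(a_0,\omega_0)$ is $a_0\Gamma(\omega_0)^{-1}\Gamma(S^{-s}\omega_0)$. So this event requires that
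$$S^{-s}\omega_0\text{ is a mark}\qquad\text{and}\qquad\gamma'\in B\,g\,a_0\,\Gamma(\omega_0)^{-1}, \tag{7}$$
where $\gamma'$ is the element drawn for the block containing $S^{-s}\omega_0$.

Condition on the initial pose of every trajectory and on its starting block or noisy shape. Condition also on the variables of each starting block and of the $T$ blocks after it. This determines the data, and hence all the $\Lambda_i$.

Suppose that no two trajectories share a cycle, which fails with probability at most $N^2/M$. If $S^{-s}\omega_0$ lies in the starting block, it is not a mark. Otherwise it lies in one of the $T$ preceding blocks, whose variables are independent of the conditioning. By right invariance of $h$, event (7) then has conditional probability at most $1/(rV(r))$ for each $(t,g)$. Integrating against $\Lambda_i$ and taking $M$ large gives
$$\mathbb EW\le\frac\epsilon{rV(r)}+\frac{N^2}M\le\frac\kappa{r^2V(r)}\le\frac\tau{72^2}.$$
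Since $4\beta^2\ge\tau/72$, Markov's inequality yields $\mathbb P(W\ge4\beta^2)\le\frac1{72}$.

**Step 3: the gain from fitting noise.** For a trajectory in the noisy part, let $\zeta_i=\int2Y_t^{(i)}\,d\Lambda_i$. This is its fair sign $\xi$, whatever the rule. We use only that, given the inputs, the $\zeta_i$ are independent and centered, with variance $v$ and fourth moment at most $3v^2$.

Let $A_j$ be the sum of the $\zeta_i$ over trajectories with input $j$. Put $\pi=(1-\epsilon)/k$, so that $N\pi\ge\frac12$. Then
$$\mathbb EA_j^2=N\pi v,\qquad\mathbb EA_j^4\le3N\pi v^2+3(N\pi v)^2\le9(N\pi v)^2 .$$
Hölder's inequality gives $\mathbb E|A_j|\ge\frac13\sqrt{N\pi v}$. Let $U=\frac1N\sum_j|A_j|$, and note that $\frac kN\sqrt{N\pi v}=12\beta$. Thus $\mathbb EU\ge4\beta$, and $\mathbb EU^2\le(12\beta)^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\mathbb P(U\ge2\beta)\ge\frac1{36}$.

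**Step 4: the minimizer is wrong.** Choose $\sigma$ with $\sigma_jA_j=|A_j|$ for all $j$. The augmented empirical risk of $f_\sigma$, minus that of $f^*$, is at most
$$\beta^2-\beta U+W/4 .$$
By Steps 2 and 3, this is negative with probability at least $\frac1{72}$. In that event every minimizer is one of the $f_\sigma$. Some realization of the problem therefore has
$$\mathbb E\,\mathcal E(\hat\theta_G)\ge\frac\epsilon{288},$$
which is at least an absolute constant times $\min\{1,\kappa/r_0\}$.

Appendix A.3 also gives a lower bound of order $\min\{1,\kappa/T\}$. Since $\Phi\le1$, it remains to check that $\Phi(\tau)\le4\max\{\kappa/r_0,\kappa/T\}$. This is clear if $r_0=1$. Otherwise $r'=\min\{r_0-1,T\}$ satisfies $r'^2V(r')\tau<\kappa$, so $\Phi(\tau)\le2\kappa/r'$, which suffices. ∎

### A.5. Proof of Theorem 3.6

**Lower bound.** In Appendix A.4, replace the sign $\xi$ by a sequence of independent fair signs, shifted by $S$, with $Y_t=\xi_t/2$. The noise is now fresh. If $q$ is the time marginal of $\Lambda$, then $\zeta_i=\sum_tq_t\xi^{(i)}_t$ has variance $v=\|q\|_2^2\in[1/T,1]$ and fourth moment at most $3v^2$.

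Steps 1–4 apply with this $v$, and the problem for the term $\kappa/T$ has no noise. The worst-case risk is therefore at least $c_0\Phi(kv/N)\ge c_0\Phi(k/(NT))$.

**Upper bounds.** For the rule of radius $r$, put $\lambda=\lambda_{r+2}$ and $\bar V=V(r+2)$. For $\hat\theta_E$, let $\lambda$ be the point mass at $e$, and put $r=T$ and $\bar V=1$. With sums over the last $r$ times, define
$$Q_\theta=\sum_t\int\ell_\theta(gX_t)\,d\lambda(g),\qquad\Delta_\theta=\frac1{16}\sum_t\int\delta_\theta(t,g)\,d\lambda(g),\qquad P(\theta)=\mathbb E\min\{1,Q_\theta\}.$$
Since the noise is fresh, the calculation (6) applies at each time, conditionally on the past and on $X_t$. Iterating it gives $\mathbb Ee^{Q_\theta/16-2\Delta_\theta}\le1$. By Cauchy–Schwarz and the inequality $e^{-x/16}\le1-\min\{1,x\}/17$ for $x\ge0$,
$$\mathbb Ee^{-\Delta_\theta}\le\big(\mathbb Ee^{-Q_\theta/16}\big)^{1/2}\le e^{-P(\theta)/34}.$$
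Lemma A.2 yields $\mathbb EP(\hat\theta)\le34d/N$. It remains to show that $\mathcal E(\theta)\le\bar VP(\theta)+2\kappa/r$.

Use the notation of Appendix A.1 with $\ell=\ell_\theta$, and let $\Sigma=\sum_{j=0}^{r-1}\phi\circ S^j$. Consider the initial state $(a,S^r\omega)$ with $a\in B$. By (2) and (4), the term of $Q_\theta$ at time $T+1-s$ is at least $\phi(S^{r-s}\omega)/\bar V$. The same holds for $\hat\theta_E$, because $\psi$ then does not depend on the pose and $\psi\ge\phi$. Hence $Q_\theta\ge\Sigma(\omega)/\bar V$. Using $w\ge\phi$, we obtain
$$\bar VP(\theta)\ge\kappa\int(\phi\circ S^r)\,\mathbf 1\{\Sigma\ge1\}\,dm=\mathcal E(\theta)-\kappa\int\chi\,dm,\qquad\chi=(\phi\circ S^r)\,\mathbf 1\{\Sigma<1\}.$$

Finally, $\sum_{j=0}^{r-1}\chi(S^j\omega)\le2$ for every $\omega$. Indeed, let $j^*$ index the last nonzero term, if there is one. That term is at most $1$, and the earlier terms sum to at most $\Sigma(S^{j^*}\omega)<1$. Invariance of $m$ gives $\int\chi\,dm\le2/r$, as required. ∎
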